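\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\hat\Sigma}

\title{Block Widths Govern Matrix-Free Eigenvalue Minimization\\ at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\lmax(C+X)+h(X)$ over a known compact convex set $\X$ of symmetric $d\times d$ matrices, where $h$ is a known convex function and $C$ is available only through matrix-vector products. Existing bounds depend on the Frobenius diameter, the number of variables, or special structure. We identify the parameter that decides the cost for every feasible set. The \emph{block width} $\omega_k$ is the length of the longest semidefinite interval contained in a compression of $\X$ to $k$ dimensions. Suppose that $\X$ has spectral diameter one and $\|C+X\|\le R$ on $\X$. A conditional gradient method with oblivious step-sizes reaches expected error $\omega_k+\epsilon$ with $\tilde O(kR\epsilon^{-5})$ products. Conversely, if $R\ge 2+2/\epsilon$, every randomized method with at most $\epsilon k/6-1$ products has expected error at least $\omega_k-\epsilon$ for some $C$ and some linear $h$. The same widths determine the worst-case rank of near-optimal semidefinite solutions, up to logarithms and powers of $\epsilon$. For spectral-norm approximation from any closed convex set, a relative width, when small, gives the attainable relative error up to an absolute constant, with similar factors and a logarithm of the initial error in the cost. The main tool is a noncommutative analogue of Elton's theorem. Only products with $C$ are counted, and the powers of $\epsilon$ are not matched.
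\end{abstract}

\section{Introduction}
We consider the composite eigenvalue problem
\begin{equation}\label{eq-problem}
F_\star:=\min_{X\in\X}\ F(X),\qquad F(X):=\lmax(C+X)+h(X).
\end{equation}
Here $\X$ is a compact convex subset of the space $S^d$ of real symmetric $d\times d$ matrices, $d\ge2$, and $h$ is continuous and convex on $\X$. The pair $(\X,h)$ is known. The data matrix $C\in S^d$ is available only through products $x\mapsto Cx$, and the cost of a method is the number of these products. Methods may be adaptive and randomized, arithmetic is exact, and the output must lie in $\X$.

Lezane and d'Aspremont \cite{LdA} apply stochastic first-order methods to such problems. They observe that the diameters and smoothness constants supplied by theory can be far too pessimistic, and they design step-sizes that are oblivious to these constants. The constants still appear in the guarantees, which leaves a more basic question. \emph{Which feature of $\X$ is responsible for the cost, and can one oblivious method adapt to it on every feasible set?} We answer this question for the dependence on $d$ and $\X$ at fixed accuracy. The only obstruction is a large block on which the feasible matrices can move freely.

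\subsection{Problem settings}
We write $\|\cdot\|$ for the spectral norm. An \emph{isometry} is a matrix $V\in\R^{d\times k}$ with $V^TV=I$, and $[A,B]:=\{Z:A\preceq Z\preceq B\}$.

\textbf{Composite eigenvalue minimization.} Let $D$ be the diameter of $\X$ in spectral norm, and let $R>0$ satisfy $\|C+X\|\le R$ on $\X$. In particular $D\le2R$. The $k$-th \emph{block width} of $\X$ is
\begin{equation}\label{def-width}
\omega_k(\X):=\max\big\{\omega\ge0:\ [Z_0,Z_0+\omega I_k]\subseteq V^T\X V\ \text{ for some } Z_0\in S^k \text{ and isometry } V\big\}.
\end{equation}
We set $\omega_k=0$ for $k>d$. The widths are nonincreasing in $k$ and at most $D$.

\textbf{Low-rank solutions.} By the minimax theorem,
\begin{equation}\label{eq-dual}
F_\star=\max_{Y\succeq0,\ \tr Y=1}\Psi(Y),\qquad \Psi(Y):=\min_{X\in\X}\ \ip{C+X}{Y}+h(X).
\end{equation}
Let $b_r(\X)$ be the supremum, over all $C$ and $h$, of the loss in value caused by adding the constraint $\operatorname{rank}Y\le r$.

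\textbf{Optimization in relative scale.} Here $\X$ is closed and convex, and may be unbounded. We minimize $f(X):=\|X-C\|$ up to a multiplicative factor, as in \cite{NR}, and write $f_\star$ for the minimum. The \emph{relative block width} $\delta_k(\X)$ is the supremum of all $\delta\in[0,1]$ for which there are $C_0\in S^d$, $\mu>0$ and an isometry $V$ such that
\begin{equation}\label{def-rel}
\min_{X\in\X}\|C_0+\mu VZV^T-X\|\le(1-\delta)\mu\qquad\text{for all } Z\in S^k \text{ with } \|Z\|\le1 .
\end{equation}
We set $\delta_k=0$ for $k>d$. This width is monotone under inclusion. It is invariant under translations, dilations and $\X\mapsto-\X$.

\subsection{Related work}
\subsubsection{Diameter and number of variables.}
Subgradient methods solve \eqref{eq-problem} with $O(D_F^2/\epsilon^2)$ approximate leading eigenvectors, where $D_F$ is the Frobenius diameter. Stochastic smoothing \cite{dAEK} can lower the number of iterations, but its bound on the number of eigenvectors is no smaller. Cutting plane methods need $\tilde O(m)$ eigenvectors when $\X$ has dimension $m$ \cite{LSW}. Bounds that are logarithmic in $d$ are known in particular geometries, such as the convex hull of few matrices \cite{CDST,BDGV} and several combinatorial relaxations \cite{AK}. These results do not say for which sets such bounds are possible.

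\subsubsection{Structured matrix approximation.}
Amsel et al.\ \cite{Amsel} ask whether the matrix-vector complexity of approximation from a family has a general theory, comparable to that of VC and fat-shattering dimensions. They prove bounds in Frobenius norm that are nearly optimal in the worst case over families of a given size or dimension. Musco and Ramesh \cite{MR} obtain nearly instance-optimal bounds for sparse approximation, also in Frobenius norm. Our relative scale results give such a theory for convex families of symmetric matrices in spectral norm.

\subsubsection{Shattering and rank reduction.}
A bounded class of functions with a large Rademacher average shatters a large set of coordinates \cite{Elton,MV}, and shattering characterizes uniform convergence \cite{ABCH}. Definition \eqref{def-width} replaces coordinate projections by compressions, and cubes by semidefinite intervals. Its qualitative version for operator systems is Weaver's \emph{quantum clique} \cite{Weaver}. Rank bounds for semidefinite programs go back to Barvinok and Pataki \cite{Bar,Pat}, with approximate versions in \cite{SYZ}. They are expressed through the number of constraints.

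\subsubsection{Borrowed tools.}
Our gradient estimator uses the deflation idea of Hutch++ \cite{Hutch}, and our first algorithm is a composite conditional gradient method \cite{Nes18}. The polynomial weights and the grid search follow \cite{LdA}. The use of a random subspace and a net follows Milman \cite{Milman}. Quadratic offsets come from \cite{LRS}, and conditioning by rotation invariance is used as in \cite{BHSW}.

\subsection{Our contributions}
\subsubsection{A characterization for every feasible set.}
Theorems \ref{thm-upper} and \ref{thm-lower} show that $\omega_k(\X)$ is the error attainable with about $k$ products, in the precise sense of Table \ref{table}. The width appears with constant one in the upper bound, and with a constant tending to one in the lower bound. Theorem \ref{thm-rank} shows that the same sequence governs the rank. Both results rest on Lemma \ref{lem-key}: if sampling distorts the quadratic forms of a set, then the set contains a free block of the same scale.

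\subsubsection{Oblivious algorithms.}
The step-sizes use no information on $\X$. After a grid search, the only numerical input of the first algorithm is its budget (Corollary \ref{cor-grid}). The relative scale algorithm needs no diameter and no estimate of $f_\star$.

\subsubsection{Limitations.}
The lower bound for \eqref{eq-problem} uses a linear term $h$, and it is sharp only when $R/D$ is large. Some such restriction is needed: if $\X=[0,I]$ and $h=0$, then $X=0$ is optimal for every $C$. We do not determine the optimal powers of $R/\epsilon$ and $D/\epsilon$. Each iteration solves one explicit convex problem over $\X$, whose cost is not counted.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Setting & Achievable & Unavoidable \\ \hline\hline
$N$ products & error $\omega_k+\epsilon$, for $\epsilon\le D$, & error $\big(1-\frac{3N+1}{k}\big)\omega_k-\frac{D^2}{R-2D}$ \\
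 & with $N=\tilde O(kRD^4\epsilon^{-5})$ & ($R>2D$, some linear $h$) \\ \hline
Rank $r$ & loss $\omega_k+O\big(D\sqrt{k\log (r)/r}\big)$, for $r\ge2k$ & loss $(1-r/k)\,\omega_k$ \\ \hline
Relative scale & ratio $1+O(\delta_k+\eta)$, for small $\delta_k+\eta$, & ratio $1+\delta$, \\
 & with $N=\tilde O\big(k\eta^{-5}\log\frac{2f(X_1)}{f_\star}\big)$ & for every $\delta<\delta_{2N+2}$ \\ \hline
\end{tabular}
\caption{Results of this paper, valid for every $k$. Errors are in expectation and $X_1$ is the starting point. The notation $\tilde O$ hides logarithms of $d$, $k$ and the accuracy parameters.}\label{table}
\end{table}

\subsection{Applications to semidefinite programming}
The semidefinite program $\max\{\ip{C}{Y}:Y\succeq0,\ \tr Y=1,\ \ip{A_i}{Y}=b_i\}$, with linearly independent $A_i$, has the dual
\[
\min_y\ \lmax\Big(C+\sum_iy_iA_i\Big)-b^Ty .
\]
Restricting $y$ to a compact convex set gives \eqref{eq-problem}, and the linear terms $h$ are exactly the right-hand sides $b$. Our theorems therefore fix the constraint matrices and the dual domain, and describe the cost over all data $(C,b)$. Section \ref{sec-examples} estimates the widths of several sets, including the hypercube used in the experiments of \cite{LdA}.

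\section{Preliminaries}
The letter $c$ denotes a positive absolute constant that may change from line to line. We write $\|\cdot\|_p$ for the Schatten norms, and $Z=Z_+-Z_-$ for the decomposition into positive and negative parts. Maximizers are chosen measurably. A \emph{sample covariance of size $n$} of $\Sigma\succeq0$ is $\frac1n\sum_{i\le n}u_iu_i^T$, with independent $u_i\sim\mathcal N(0,\Sigma)$. We use four standard facts, in which $g$ is a standard Gaussian vector.
\begin{enumerate}
\item[(F1)] If $\varphi$ is $L$-Lipschitz, then $\E e^{x(\varphi(g)-\E\varphi(g))}\le e^{x^2L^2/2}$ for all real $x$, and $\operatorname{Var}\varphi(g)\le L^2$ \cite{BLM}.
\item[(F2)] If $E\subset\R^d$ is bounded and $\Omega\in\R^{d\times\ell}$ is standard Gaussian, then $\E\operatorname{diam}(E\cap\ker\Omega^T)\le c\,\ell^{-1/2}\,\E\sup_{x\in E}\ip{g}{x}$ \cite[Theorem 9.4.2]{Ver}.
\item[(F3)] For $p\ge2$, we have $\|M+H\|_p^2+\|M-H\|_p^2\le2\|M\|_p^2+2(p-1)\|H\|_p^2$ \cite{BCL}. So $x\mapsto\|M+xH\|_p^2-(p-1)x^2\|H\|_p^2$ is concave, and for $M\neq0$,
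\[
\|M+H\|_p^2\le\|M\|_p^2+2\|M\|_p\ip{\nabla\|M\|_p}{H}+(p-1)\|H\|_p^2 .
\]
\item[(F4)] Let $0\ne A\succeq0$ have a leading unit eigenvector $v$. Put $m_j=g^TA^jg$ and $\xi=|\ip vg|/\|g\|$. The ratios $m_{j+1}/m_j$ are nondecreasing by Cauchy--Schwarz, so $\|A\|\,\xi^{2/(j+1)}\le m_{j+1}/m_j\le\|A\|$. Moreover $\mathbb P(\xi\le x)\le\sqrt d\,x$.
\end{enumerate}

\subsection{Useful lemmas}
In Lemmas \ref{lem-key} to \ref{lem-offset} we fix integers $1\le k\le\ell$, a matrix $\Sigma\succeq0$ with $\tr\Sigma\le1$, and numbers
\[
\sigma\ge\max\{\|\Sigma\|^{1/2},1/\ell\},\qquad \tau:=\sigma\sqrt{k\log(2\ell)} .
\]
If $t=\tr\Sigma>0$, the same conditions hold for $\Sigma/t$, with $\sigma/\sqrt t$ and $\tau/\sqrt t$.

The first lemma is the noncommutative analogue of Elton's theorem. We state it for pairs of matrices, because the relative scale setting needs this generality.

\begin{lemma}\label{lem-key}
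There is an absolute constant $c_0$ with the following property. Let $\tr\Sigma=1$, and let $\hS,\hS'$ be independent sample covariances of the same size, at least $k$. Let $\mathcal P$ be a compact set of pairs $(X^+,X^-)$ of symmetric matrices of norm at most one, and put
\[
w:=\E\max_{\mathcal P}\big\{\ip{\hS'}{X^+}-\ip{\hS}{X^-}\big\}.
\]
If $b:=w-c_0\tau>0$, then there are an isometry $V\in\R^{d\times k}$ and $a\in\R$ such that, for all $Z\in S^k$,
\begin{equation}\label{eq-key}
\max_{\mathcal P}\big\{\ip{Z_+}{V^TX^+V}-\ip{Z_-}{V^TX^-V}\big\}\ \ge\ (a+b)\tr Z_+-a\tr Z_- .
\end{equation}
\end{lemma}

\begin{proof}
Since $w\le2$, a large $c_0$ lets us assume that $\tau$ is below any given absolute constant. For $\lambda\in\R^k$ and $v_1,\dots,v_k\in\R^d$, define
\[
H_\lambda(v_1,\dots,v_k):=\max_{\mathcal P}\Big\{\sum_{\lambda_j>0}\lambda_jv_j^TX^+v_j+\sum_{\lambda_j<0}\lambda_jv_j^TX^-v_j\Big\}.
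\]
We identify a matrix with its list of columns. If $Z=O\operatorname{diag}(\lambda)O^T$ with $O$ orthogonal, the left side of \eqref{eq-key} is $H_\lambda(VO)$.

\emph{Step 1: the mean.} Let $u_i$ and $u_i'$ be the samples of $\hS$ and $\hS'$. Let $(X_\sharp^+,X_\sharp^-)$ be a maximizer in the definition of $w$, chosen as a function of $(\hS,\hS')$. By exchangeability, $a_0:=\E\,u_i^TX^-_\sharp u_i$ does not depend on $i$, and $\E\,u_i'^TX^+_\sharp u_i'=a_0+w$ for all $i$. Both numbers lie in $[-1,1]$.

Take $v_j=u_j'$ if $\lambda_j>0$, and $v_j=u_j$ otherwise. These vectors are independent with law $\mathcal N(0,\Sigma)$. Evaluating the maximum at $(X^+_\sharp,X^-_\sharp)$ gives
\begin{equation}\label{eq-mean}
\E H_\lambda(v_1,\dots,v_k)\ \ge\ m(\lambda):=(a_0+w)\sum_j(\lambda_j)_+-a_0\sum_j(\lambda_j)_- .
\end{equation}

\emph{Step 2: martingale increments.} Let $\pi$ be the projection onto the ball of radius $2$ in $\R^d$. For independent standard Gaussian vectors $g_j$, put
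\[
\varphi_\lambda(g_1,\dots,g_k):=H_\lambda\big(\pi(\Sigma^{1/2}g_1),\dots,\pi(\Sigma^{1/2}g_k)\big).
\]
For $v\sim\mathcal N(0,\Sigma)$ we have
\[
\E\|vv^T-\pi(v)\pi(v)^T\|_1=\E(\|v\|^2-4)_+\le\E\big|\|v\|^2-1\big|\le(2\tr\Sigma^2)^{1/2}\le\sqrt2\,\sigma .
\]
Hence $\E\varphi_\lambda\ge m(\lambda)-\sqrt2\sigma$ whenever $\sum_j|\lambda_j|\le1$.

The function $\varphi_\lambda$ is $4\sigma|\lambda_j|$-Lipschitz in $g_j$. Write its Doob decomposition as
\[
\varphi_\lambda-\E\varphi_\lambda=\sum_{j=1}^k|\lambda_j|\,\xi^\lambda_j(g_1,\dots,g_j),
\]
with $\xi_j^\lambda=0$ if $\lambda_j=0$. Each $\xi_j^\lambda$ is centered and $4\sigma$-Lipschitz in its last argument. By (F1) and Chernoff's bound, for $s\le k$ and $x>0$,
\begin{equation}\label{eq-tail}
\mathbb P\Big(\sum_{j\le s}\xi_j^\lambda<-sx\Big)\le\exp\Big(-\frac{sx^2}{32\sigma^2}\Big).
\end{equation}

\emph{Step 3: a net of flags.} Let $\nu=1/(k\ell)$. Let $\Lambda$ be the set of $\lambda\in(\nu\mathbb Z)^k$ with $|\lambda_1|\ge\dots\ge|\lambda_k|$ and $\sum_j|\lambda_j|\le1$. It has at most $(3/\nu)^k$ elements.

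Next we build a tree whose nodes at depth $s$ are orthonormal $s$-tuples in $\R^k$. The children of $(o_1,\dots,o_s)$ are obtained by appending the points of a $\nu$-net of the unit sphere of $\{o_1,\dots,o_s\}^\perp$. There are at most $(3/\nu)^{ks}$ nodes at depth $s$. Every orthogonal matrix is within $k\nu=1/\ell$ of a leaf in spectral norm. Indeed, its columns can be moved onto the nets one at a time, each by a plane rotation that fixes the earlier columns and is within $\nu$ of the identity.

Let $G\in\R^{d\times k}$ be standard Gaussian. At each node, $Go_1,\dots,Go_s$ are independent standard Gaussian vectors. Choose $x^2=64\sigma^2(k\log(3/\nu)+1)$, so that $x\le c\tau$. By \eqref{eq-tail}, the inequalities
\begin{equation}\label{eq-prefix}
\sum_{j\le s}\xi_j^\lambda(Go_1,\dots,Go_j)\ge-sx\qquad\text{for all }\lambda\in\Lambda\text{ and all nodes }(o_1,\dots,o_s)
\end{equation}
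fail with probability at most $\sum_{s\ge1}(3/\nu)^{k(s+1)-2ks}e^{-2s}<1/6$. The point of the tree is that a sum of length $s$ involves only $s$ vectors of the frame.

When \eqref{eq-prefix} holds, summation by parts with $\lambda_{k+1}=0$ gives, for every leaf $O$ and every $\lambda\in\Lambda$,
\begin{equation}\label{eq-abel}
\varphi_\lambda(GO)-\E\varphi_\lambda=\sum_{s=1}^k(|\lambda_s|-|\lambda_{s+1}|)\sum_{j\le s}\xi_j^\lambda\ \ge\ -x\sum_j|\lambda_j|\ \ge\ -x .
\end{equation}

\emph{Step 4: the isometry.} Put $U=\Sigma^{1/2}G$. For a unit vector $y$, the norm $\|Uy\|$ is a $\sigma$-Lipschitz function of the Gaussian vector $Gy$, and $\E\|Uy\|^2=1$. By (F1), its mean lies in $[1-\sigma,1]$. A union bound over a $\frac14$-net of at most $9^k$ points then gives $\|U^TU-I\|\le c\sigma\sqrt k$ with probability at least $1/2$.

Fix $G$ for which this and \eqref{eq-prefix} both hold. Then $\|U\|\le2$, so $\varphi_\lambda(GO)=H_\lambda(UO)$ for every orthogonal $O$. The polar factor $V$ of $U$ is an isometry with $\|U-V\|\le c\tau$.

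Let $Z=O\operatorname{diag}(\lambda)O^T$ with $\|Z\|_1=1$ and $|\lambda_1|\ge\dots\ge|\lambda_k|$. Round $\lambda$ towards zero to $\lambda'\in\Lambda$, so that $\sum_j|\lambda_j-\lambda_j'|\le1/\ell$. Pick a leaf $O'$ within $1/\ell$ of $O$. Using $1/\ell\le\sigma$, then \eqref{eq-abel} and the bound on $\E\varphi_{\lambda'}$, we get
\[
H_\lambda(VO)\ge H_{\lambda'}(UO')-c\tau\ge m(\lambda')-c\tau\ge m(\lambda)-c_1\tau
\]
for an absolute constant $c_1$, which we may enlarge freely. This is \eqref{eq-key} with $a=a_0+c_1\tau$ and $c_0=2c_1$. General $Z$ follow by homogeneity.
\end{proof}

\begin{lemma}\label{lem-width}
Let $\X$ be compact and convex with spectral diameter $D$, and let $\hS$ be a sample covariance of size $\ell$. Then
\[
\E\max_{X\in\X}\ip{\Sigma-\hS}{X}\le\omega_k(\X)+c_0D\tau .
\]
\end{lemma}
\begin{proof}
The left side is unchanged by translating $\X$. After translating and rescaling, we may assume $0\in\X$, $D=1$ and $\tr\Sigma=1$. Apply Lemma \ref{lem-key} to the pairs $(X,X)$ with $X\in\X$. By Jensen's inequality, the left side is at most $w$.

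If $b=w-c_0\tau>0$, then \eqref{eq-key} says that the support function of $V^T\X V$ dominates that of $[aI,(a+b)I]$. The first set therefore contains the second, and $b\le\omega_k(\X)$.
\end{proof}

In relative scale we need a version with a quadratic offset. The difficulty is that an algorithm can only penalize the second moment on its own sample.

\begin{lemma}\label{lem-offset}
Let $K\subset S^d$ be compact and convex, with $0\in K$ and $\|\Delta\|\le1$ on $K$. Put $\delta=\delta_k(K)$, and let $\hS$ be a sample covariance of size $\ell$. Then
\[
W:=\E\max_{\Delta\in K}\big\{\ip{\hS-\Sigma}{\Delta}-\ip{\hS}{\Delta^2}\big\}\le c\,(\delta+\tau+k/\ell).
\]
\end{lemma}
\begin{proof}
Let $\hS_0,\hS_1,\dots$ be independent sample covariances of size $k$, and let $t=\tr\Sigma$.

\emph{Step 1: an offset on both samples.} We claim that for $0<\theta\le1$,
\begin{equation}\label{eq-two}
w_\theta:=\E\max_{\Delta\in K}\big\{\ip{\hS_1-\hS_0}{\Delta}-\theta\ip{\hS_1+\hS_0}{\Delta^2}\big\}\le\frac{8t\delta}{\theta}+2c_0\sqrt t\,\tau .
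\end{equation}
By rescaling, assume $t=1$, and suppose that $b:=w_\theta-2c_0\tau>0$. Apply Lemma \ref{lem-key} to the pairs $\frac12(\Delta-\theta\Delta^2,\ \Delta+\theta\Delta^2)$ and multiply by two. We obtain $V$ and $a$ such that \eqref{eq-key} holds with $X^\pm=\Delta\mp\theta\Delta^2$. The choices $Z=\pm I$ show that $-1\le a\le a+b\le1$.

Let $J\in S^k$ be orthogonal. Let $V_+$ and $V_-$ be orthonormal bases of the eigenspaces of $VJV^T$ for the eigenvalues $1$ and $-1$. Restrict \eqref{eq-key} to matrices $Z_\pm$ supported on the corresponding eigenspaces of $J$, with $\tr Z_++\tr Z_-=1$. The expression there is concave in $\Delta$ and linear in $(Z_+,Z_-)$. The minimax theorem thus gives one $\Delta\in K$ with
\[
V_+^T(\Delta-\theta\Delta^2)V_+\succeq(a+b)I,\qquad V_-^T(\Delta+\theta\Delta^2)V_-\preceq aI .
\]
Put $\mu=4/\theta$ and $C=(a+b/2)I+\mu VJV^T$. Write a unit vector as $x+y$, with $x$ in the range of $V_+$ and $y$ orthogonal to that range. Since $|2y^T\Delta x|\le\theta\|\Delta x\|^2+\|y\|^2/\theta$,
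\[
(x+y)^T(C-\Delta)(x+y)\le(\mu-b/2)\|x\|^2+(2+1/\theta)\|y\|^2\le\mu-b/2 .
\]
The same computation with $V_-$ bounds $\Delta-C$, so $\|C-\Delta\|\le\mu-b/2$. The matrices $J$ are the extreme points of the unit ball of $S^k$, and the distance to $K$ is convex. So \eqref{def-rel} holds and $\delta\ge b/(2\mu)=b\theta/8$. This proves \eqref{eq-two}.

\emph{Step 2: cross terms.} In expectation, the offset in \eqref{eq-two} is at most $2\theta t$. Letting $\theta\to\sqrt\delta$ and using Jensen's inequality, we get for either sign
\begin{equation}\label{eq-lin}
\E\max_{\Delta\in K}\pm\ip{\Sigma-\hS_1}{\Delta}\le10t\sqrt\delta+2c_0\sqrt t\,\tau .
\end{equation}
Fix $E\in S^d$ with $\|E\|\le1$, and put $e=\ip{\Sigma}{E^2}^{1/2}\le1$. We claim that
\begin{equation}\label{eq-cross}
\E\max_{\Delta\in K}\tr\big((\Sigma-\hS_1)E\Delta\big)\le20e\sqrt\delta+4c_0\tau .
\end{equation}
If $e=0$, the left side vanishes. Otherwise put $L_\pm=(eI\pm E)/2$. For symmetric $A$,
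\[
\tr(AE\Delta)=\frac1e\ip{L_+AL_+-L_-AL_-}{\Delta}.
\]
The covariances $L_\pm\Sigma L_\pm$ have trace at most $e^2$ and norm at most $\sigma^2$, and $L_\pm\hS_1L_\pm$ are sample covariances of them. Applying \eqref{eq-lin} to each gives \eqref{eq-cross}.

\emph{Step 3: removing one offset.} Let $n=\lfloor\ell/k\rfloor$. For $j\le n$, let $\Delta_j$ maximize the expression in $W$ with $\hS$ replaced by $\frac1j(\hS_1+\dots+\hS_j)$, and choose it as a function of this average. The expected maximum is at least $W$. Indeed, the maximum is convex in $\hS$, and a sample covariance of size $\ell$ is the average of those of its subsamples of size $jk$.

By exchangeability, $s_j^2:=\E\ip{\hS_i}{\Delta_j^2}$ is the same for all $1\le i\le j$, and
\begin{equation}\label{eq-gain}
\E\ip{\hS_1-\Sigma}{\Delta_j}\ge W+s_j^2 .
\end{equation}
Define $E_j=\frac1n\sum_{i\le j}\Delta_i\in K$ and $\beta_j^2=\E\ip{\Sigma}{E_j^2}$. Put $\beta=\max_j\beta_j$ and $s^2=\frac1n\sum_js_j^2$. The matrix $E_{j-1}$ is independent of $\hS_j$. Cauchy--Schwarz and \eqref{eq-cross} therefore give
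\[
\E\tr(\Sigma E_{j-1}\Delta_j)=\E\tr(\hS_jE_{j-1}\Delta_j)+\E\tr\big((\Sigma-\hS_j)E_{j-1}\Delta_j\big)\le\beta s_j+20\beta\sqrt\delta+4c_0\tau .
\]
We also have $\beta_j^2-\beta_{j-1}^2\le\frac2n\E\tr(\Sigma E_{j-1}\Delta_j)+n^{-2}$. Summing over $j$ yields $\beta^2\le2\beta(s+20\sqrt\delta)+8c_0\tau+1/n$, and hence
\[
\beta^2\le8s^2+c(\delta+\tau+1/n).
\]
Finally, evaluate the maximum in $w_{1/9}$ at $\Delta=E_n$, which is independent of $\hS_0$. By convexity, $\E\ip{\hS_1}{E_n^2}\le s^2$. With \eqref{eq-gain}, this gives
\[
w_{1/9}\ge W+s^2-\tfrac19(s^2+\beta^2)\ge W-c(\delta+\tau+1/n).
\]
The lemma follows from \eqref{eq-two} and $1/n\le2k/\ell$.
\end{proof}

These lemmas are useful when $\|\Sigma\|$ is small, which deflation ensures. Given $B\in S^d$, draw independent standard Gaussian matrices $\Omega,G\in\R^{d\times\ell}$, and let $Q$ be an orthonormal basis of the range of $B\Omega$. Define
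\begin{equation}\label{def-sketch}
\mathrm{Sketch}(B,\ell):=BQQ^TB+\frac1\ell\,B(I-QQ^T)GG^T(I-QQ^T)B .
\end{equation}
This matrix is positive semidefinite and has rank at most $2\ell$. It costs at most $3\ell$ products with $B$, and it is almost surely nonzero if $B\neq0$. Rescaling $B$ only rescales it. From now on we write
\[
\kappa:=\sqrt{k\log(2\ell)/\ell}.
\]

\begin{lemma}\label{lem-oracle}
Let $k\le\ell$, let $Y=B^2$ have trace one, and let $\hat Y=\mathrm{Sketch}(B,\ell)$. Then $\E\hat Y=Y$ and $\E|\tr\hat Y-1|\le c\kappa$. For $\X$ and $K$ as in Lemmas \ref{lem-width} and \ref{lem-offset}, and for either sign,
\begin{align}
\E\max_{X\in\X}\ip{Y-\hat Y}{X}&\le\omega_k(\X)+cD\kappa,\label{eq-oracle1}\\
\E\max_{\Delta\in K}\big\{\pm\ip{\hat Y-Y}{\Delta}-\ip{\hat Y}{\Delta^2}\big\}&\le c\,(\delta_k(K)+\kappa).\label{eq-oracle2}
\end{align}
\end{lemma}
\begin{proof}
Let $\Sigma=B(I-QQ^T)B\preceq Y$. Given $\Omega$, the second term of \eqref{def-sketch} is a sample covariance $\hS$ of $\Sigma$ of size $\ell$. We have $\hat Y-Y=\hS-\Sigma$ and $\hat Y\succeq\hS$. The conditional variance of $\tr\hS$ is $2\tr(\Sigma^2)/\ell\le2/\ell$. This proves the first two claims.

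If $v$ is orthogonal to the range of $Q$, then $\Omega^TBv=0$. Thus $\|\Sigma\|^{1/2}=\|B(I-QQ^T)\|$ is at most the diameter of $\{Bv:\|v\|\le1\}\cap\ker\Omega^T$. Since $\E\|Bg\|\le1$, (F2) gives $\E\|\Sigma\|^{1/2}\le c/\sqrt\ell$.

Take $\sigma=\max\{\|\Sigma\|^{1/2},1/\ell\}$, so that $\E\tau\le c\kappa$. Conditionally on $\Omega$, apply Lemma \ref{lem-width}, and apply Lemma \ref{lem-offset} to $K$ and to $-K$.
\end{proof}

The last lemma serves both lower bounds on products.

\begin{lemma}\label{lem-hidden}
Let $k\ge2N+2$, and let $P$ be a uniformly random orthogonal projector of rank $N+1$ on $\R^k$. Consider a deterministic method that makes $N$ products with $P$. Its transcript, possibly enlarged, determines a $P$-invariant subspace $\mathcal W$ of dimension $k-2N$. Given this transcript, $P$ acts on $\mathcal W$ as $uu^T$, with $u$ uniform on the unit sphere of $\mathcal W$.
\end{lemma}
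\begin{proof}
We show by induction that after $i\le N$ products there is an invariant subspace $\mathcal W_i$ of dimension $k-2i$ with two properties. The action of $P$ on $\mathcal W_i^\perp$ is known, and $P$ is conditionally uniform of rank $N+1-i$ on $\mathcal W_i$. This holds for $\mathcal W_0=\R^k$.

Only the component of the next query in $\mathcal W_i$ is informative. We may take it to be a unit vector $x$, granting an arbitrary such query if the component is zero. Almost surely $Px$ and $x-Px$ are nonzero. They are eigenvectors for the eigenvalues $1$ and $0$. Let $\mathcal W_{i+1}$ be their orthogonal complement in $\mathcal W_i$.

Conjugation by an orthogonal map of $\mathcal W_i$ that fixes $x$ preserves the conditional law of $P$. If the map also fixes $Px$, it preserves the answer. The new conditional law on $\mathcal W_{i+1}$ is therefore orthogonally invariant, hence uniform.
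\end{proof}

\section{Oblivious Conditional Gradient}
We treat the three settings in turn. In each we give an upper bound and then a lower bound.

\subsection{Composite eigenvalue setting}
The algorithm combines the sketch with a power of the shifted matrix. Its step-sizes are the polynomial weights $\alpha_t=t$, with $A_t=t(t+1)/2$.

\begin{algorithm}[H]
\caption{Oblivious conditional gradient}\label{algo-main}
\begin{algorithmic}
\Require starting point $X_1\in\X$, norm bound $R$, block size $\ell$, degree $q$, number of iterations $T$
\For{$1\le t\le T$}
\State $\hat Y_t=\mathrm{Sketch}\big((C+X_t+2RI)^q,\ell\big)$
\State $S_t\in\arg\min_{S\in\X}\big\{\ip{\hat Y_t}{S}/\tr\hat Y_t+h(S)\big\}$
\State $X_{t+1}=\frac{A_{t-1}}{A_t}X_t+\frac{\alpha_t}{A_t}S_t$
\EndFor
\State Output $X_{T+1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-upper}
Assume that $\|C+X\|\le R$ on $\X$ and that $q\ge\log d$. Algorithm \ref{algo-main} makes at most $3\ell qT$ products with $C$, and for every $k\le\ell$,
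\begin{equation}\label{eq-rate}
\E F(X_{T+1})-F_\star\le\omega_k(\X)+c\Big(D\sqrt{\frac{k\log(2\ell)}{\ell}}+\frac{R\log d}{q}+\frac{qD^2}{RT}\Big).
\end{equation}
In particular, for $0<\epsilon\le D$, expected error $\omega_k(\X)+\epsilon$ is reached with
\[
O\big(kRD^4\epsilon^{-5}\log^2(d)\log(2kD/\epsilon)\big)\quad\text{products.}
\]
\end{theorem}
\begin{proof}
Let $p=2q+1$ and $\chi=d^{1/p}-1\le2\log(d)/p$. For $X\in\X$, the matrix $M=C+X+2RI$ lies in $[RI,3RI]$. The convex function $\phi(X):=\|M\|_p-2R$ therefore satisfies
\begin{equation}\label{eq-smooth}
\lmax(C+X)\le\phi(X)\le\lmax(C+X)+3R\chi .
\end{equation}
Its gradient is $M^{2q}/\|M\|_p^{2q}$, whose trace lies in $[1,d^{1/p}]$. So the gradient is within $\chi$ of $M^{2q}/\tr M^{2q}$ in nuclear norm. Using (F3), $\|M\|_p\ge R$ and $\|H\|_p\le e\|H\|$, we also get
\begin{equation}\label{eq-descent}
\phi(X+H)\le\phi(X)+\ip{\nabla\phi(X)}{H}+4p\|H\|^2/R .
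\end{equation}

Let $X_\star$ minimize $F$. Let $Y_t$ be $M^{2q}/\tr M^{2q}$ at $X_t$, and rescale $\hat Y_t$ so that its conditional mean is $Y_t$. This does not change $S_t$. By optimality of $S_t$,
\begin{align*}
e_t&:=\ip{\nabla\phi(X_t)}{S_t-X_\star}+h(S_t)-h(X_\star)\le\ip{\nabla\phi(X_t)-\hat Y_t/\tr\hat Y_t}{S_t-X_\star}\\
&\le\chi D+\ip{Y_t-\hat Y_t}{S_t-X_\star}+D\,|\tr\hat Y_t-1| .
\end{align*}
Since $X_\star$ is fixed and $\hat Y_t$ is unbiased, Lemma \ref{lem-oracle} gives $\E e_t\le\omega_k+\chi D+cD\kappa$.

Now apply \eqref{eq-descent} with $H=\frac{\alpha_t}{A_t}(S_t-X_t)$. Convexity of $\phi$ and $\alpha_t^2/A_t\le2$ give
\[
A_t\phi(X_{t+1})+\alpha_th(S_t)\le A_{t-1}\phi(X_t)+\alpha_t\big(\phi(X_\star)+h(X_\star)+e_t\big)+8pD^2/R .
\]
Sum over $t$ and divide by $A_T\ge T^2/2$. As $X_{T+1}=\sum_t\alpha_tS_t/A_T$, convexity of $h$ and \eqref{eq-smooth} yield
\[
\E F(X_{T+1})-F_\star\le\omega_k+cD\kappa+(3R+D)\chi+\frac{16pD^2}{RT}.
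\]
This proves \eqref{eq-rate}, because $D\le2R$. For the last claim, take $\ell$, $q$ and $T$ to be suitable constant multiples of $k(D/\epsilon)^2\log(2kD/\epsilon)$, $(R/\epsilon)\log d$ and $(D/\epsilon)^2\log d$.
\end{proof}

\begin{theorem}\label{thm-lower}
Let $\X$ be compact and convex, let $k\ge1$, and let $R>2D$. There is a linear function $h$ with the following property. For every randomized method that makes at most $N$ products, there is a matrix $C$ with $\|C+X\|\le R$ on $\X$ on which the output $\hat X$ satisfies
\[
\E F(\hat X)-F_\star\ \ge\ \Big(1-\frac{3N+1}{k}\Big)\omega_k(\X)-\frac{D^2}{R-2D}.
\]
\end{theorem}
\begin{proof}
We may assume that $\omega:=\omega_k>0$ and $k\ge3N+2$. Choose $V$ and $X_0\in\X$ such that $V^T(\X-X_0)V\supseteq[-\omega I,0]$. Let $P$ be as in Lemma \ref{lem-hidden}, put $\mu=R-D$, and define
\begin{equation}\label{eq-hard}
C=-X_0+\omega VPV^T-\mu(I-VV^T),\qquad h(X)=-\frac1k\tr V^T(X-X_0)V .
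\end{equation}
The additive constant in $h$ plays no role. Since $\omega\le D\le\mu$, we have $\|C+X\|\le D+\mu=R$ on $\X$.

To bound $F_\star$, take $X\in\X$ with $V^T(X-X_0)V=-\omega P$. Split $\R^d$ into the range of $V$ and its complement. The first diagonal block of $C+X$ is zero, the off-diagonal block has norm at most $D$, and the second diagonal block is at most $-(\mu-D)I$. Since $2Dxy-(\mu-D)y^2\le D^2x^2/(\mu-D)$ for real $x,y$, we get
\begin{equation}\label{eq-opt}
F_\star\le\frac{D^2}{R-2D}+\frac{N+1}{k}\,\omega .
\end{equation}

By averaging, it suffices to consider a deterministic method on the random instance \eqref{eq-hard}. One product with $C$ is simulated by one product with $P$. Condition on the transcript of Lemma \ref{lem-hidden}, which fixes $Z=V^T(\hat X-X_0)V$. Put $S=\lmax(Z)I-Z\succeq0$ and $s=\tr S/k$. Then
\[
F(\hat X)\ge\lmax(Z+\omega P)-\frac{\tr Z}{k}\ge\max\{s,\ s+\omega-u^TSu\}.
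\]
Let $\theta=1-2N/k$. Since $u$ is uniform in a subspace of dimension $\theta k$, we have $\E\,u^TSu\le s/\theta$. Averaging the two terms of the maximum with weights $1-\theta$ and $\theta$ gives
\[
\E F(\hat X)\ge s+\theta\,(\omega-\E\,u^TSu)\ge\theta\omega .
\]
Subtracting \eqref{eq-opt} completes the proof.
\end{proof}

The two theorems can be read as bounds on the minimax cost. Let $N(\epsilon,R)$ be the least number of products that guarantees expected error at most $\epsilon$, for all $h$ and all $C$ with $\|C+X\|\le R$ on $\X$. Let $k(\epsilon):=\min\{k:\omega_k(\X)\le\epsilon\}$.

\begin{corollary}\label{cor-main}
Let $D=1$, $0<\zeta<\epsilon<1$ and $R\ge2+2/\zeta$. Then
\[
N(\epsilon+\zeta,R)\le c\,k(\epsilon)\,R\,\zeta^{-5}\log^2(d)\log\frac{2k(\epsilon)}{\zeta},\qquad N(\epsilon-\zeta,R)\ge\frac{\zeta}{6}\,k(\epsilon)-1 .
\]
Consequently, a family of sets of spectral diameter one can be handled with $\operatorname{polylog}d$ products for every fixed $\epsilon$ and $R$ if and only if $k(\epsilon)\le\operatorname{polylog}d$ for every fixed $\epsilon$.
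\end{corollary}
\begin{proof}
The first bound is Theorem \ref{thm-upper}. For the second, let $k=k(\epsilon)-1$, which we may assume is positive. Then $\epsilon<\omega_k\le1$. If $3N+1\le\zeta k/2$, Theorem \ref{thm-lower} gives an error of at least $\omega_k-\zeta>\epsilon-\zeta$.
\end{proof}

\subsection{Low-rank solutions}
The same argument gives an approximate Barvinok--Pataki bound for each feasible set. It depends neither on $d$ nor on $R$.

\begin{theorem}\label{thm-rank}
For every compact convex set $\X$ and every $r\ge2$,
\[
\max_{k\ge1}\Big(1-\frac rk\Big)\omega_k(\X)\ \le\ b_r(\X)\ \le\ \min_{1\le k\le r/2}\Big\{\omega_k(\X)+cD\sqrt{\frac{k\log r}{r}}\Big\}.
\]
The lower bound holds already for linear $h$.
\end{theorem}
\begin{proof}
For the upper bound, normalize $\min h=0$. Any minimizer in the definition of $\Psi$ then has $h(X)\le D$. The function
\[
\Gamma(Y):=\min_{X\in\X,\ h(X)\le D}\ip{C+X+(h(X)-F_\star)I}{Y}
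\]
is positively homogeneous. It equals $\Psi(Y)-F_\star$ when $Y\succeq0$ has trace one. Let $Y$ be optimal in \eqref{eq-dual}, so that $\Gamma(Y)=0$, and let $\hat Y=\mathrm{Sketch}(Y^{1/2},\lfloor r/2\rfloor)$. Then
\[
\Gamma(\hat Y)\ge\ip{C-F_\star I}{\hat Y-Y}-\max_{X\in\X}\ip{Y-\hat Y}{X}-D\,|\tr\hat Y-1| .
\]
By Lemma \ref{lem-oracle}, $\E[\Gamma(\hat Y)+e\tr\hat Y]\ge0$ with $e=\omega_k+cD\kappa$. So some outcome satisfies $\Gamma(\hat Y/\tr\hat Y)\ge-e$, and it has rank at most $r$.

For the lower bound, assume $\omega=\omega_k>0$. Use \eqref{eq-hard} without the term $\omega VPV^T$, and with any $\mu>2D$. Then $F_\star\ge0$, because the largest eigenvalue of $V^T(X-X_0)V$ is at least its mean eigenvalue.

Let $Y\succeq0$ have trace one and rank at most $r$. Let $\Pi$ be the projector onto the range of $V^TYV$, and choose $X\in\X$ with $V^T(X-X_0)V=-\omega\Pi$. Then $h(X)\le\omega r/k$. The matrix $E=V\Pi V^T+I-VV^T$ satisfies $\ip EY=1$. The block estimate used for \eqref{eq-opt} gives $\lmax(C+X+\omega E)\le D^2/(\mu-2D)$. Hence
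\[
\Psi(Y)\le\frac{D^2}{\mu-2D}-\Big(1-\frac rk\Big)\omega .
\]
Let $\mu\to\infty$.
\end{proof}

When $D=1$, rank $O(k(\epsilon)\zeta^{-2}\log(2k(\epsilon)/\zeta))$ therefore suffices for loss $\epsilon+\zeta$. Rank at least $\zeta(k(\epsilon)-1)$ is needed for loss $\epsilon-\zeta$. Up to these factors and those of Corollary \ref{cor-main}, the worst-case rank and the worst-case number of products are the same quantity.

\subsection{Relative scale setting}
We now minimize $f(X)=\|X-C\|$ over a closed convex set. The linear subproblem is replaced by a weighted least-squares problem, whose quadratic part supplies the offset in \eqref{eq-oracle2}.

\begin{algorithm}[H]
\caption{Oblivious method in relative scale}\label{algo-rel}
\begin{algorithmic}
\Require starting point $X_1\in\X$, block size $\ell$, degree $q$, step-size $\gamma\in(0,1]$, number of iterations $T$
\For{$1\le t\le T$}
\State Put $M=X_t-C$ and draw a standard Gaussian vector $g$. If $M^qg=0$, output $X_t$.
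\State $r=2\|M^{q+1}g\|/\|M^qg\|$
\State $\hat Y_\pm=\mathrm{Sketch}\big(M^q(rI\pm M),\ell\big)$
\State $\Delta_t\in\arg\min\big\{\ip{\hat Y_+}{(\Delta+rI)^2}+\ip{\hat Y_-}{(\Delta-rI)^2}:\ X_t+\Delta\in\X,\ \|\Delta\|\le2r\big\}$
\State $X_{t+1}=X_t+\gamma\Delta_t$
\EndFor
\State Output $X_{T+1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-rel}
There is an absolute constant $c_2>0$ with the following property. Let $\X$ be closed and convex, and let $\eta>0$ satisfy $\delta_k(\X)+\eta\le c_2$. Take $q=\lceil2\eta^{-1}\log d\rceil$, $\gamma=\eta/q$, and $\ell\ge k$ with $\kappa\le\eta$. Algorithm \ref{algo-rel} makes at most $(6\ell+1)(q+1)T$ products, and
\[
\E f(X_{T+1})\le\big(1+c(\delta_k(\X)+\eta)\big)f_\star+2e^{-\gamma T/4}f(X_1).
\]
If $f_\star>0$, the ratio $1+c(\delta_k(\X)+\eta)$ is thus reached with $\tilde O\big(k\eta^{-5}\log(2f(X_1)/f_\star)\big)$ products.
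\end{theorem}
\begin{proof}
Let $p=2q+2$, so that $d^{1/p}\le1+\eta\le2$. Let $X_\star$ minimize $f$. Put $\phi_t=\|X_t-C\|_p$ and $\phi_\star=\|X_\star-C\|_p\le(1+\eta)f_\star$.

Condition on $X_t$. If $M=0$, the method stops at an optimum and we keep later iterates equal to $X_t$. Otherwise it almost surely continues. We always have $r\le2\|M\|$, and hence $\|\Delta_t\|_p\le8\phi_t$. By (F3),
\begin{equation}\label{eq-rel-step}
\phi_{t+1}^2\le\phi_t^2+2\gamma\phi_t^{-2q}\ip{M^{2q+1}}{\Delta_t}+cp\gamma^2\phi_t^2 .
\end{equation}
By (F4) applied to $M^2$, the event $r<\|M\|$ has probability at most $\sqrt d\,2^{-q-1}\le c\eta$. On this event, H\"older's inequality bounds the middle term of \eqref{eq-rel-step} by $16\gamma\phi_t^2$.

Now condition on a value $r\ge\|M\|$. The means $Y_\pm=M^{2q}(rI\pm M)^2$ of the two sketches satisfy
\[
Y_+-Y_-=4rM^{2q+1},\qquad Y_++Y_-\preceq4r^2M^{2q}.
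\]
Up to a constant, the subproblem minimizes
\[
L(\Delta)=2r\ip{\hat Y_+-\hat Y_-}{\Delta}+\ip{\hat Y_++\hat Y_-}{\Delta^2}.
\]
The point $\Delta_\star=X_\star-X_t$ is feasible, because $\|\Delta_\star\|\le2\|M\|\le2r$. Using H\"older's inequality in the last step,
\begin{align*}
\frac{\E L(\Delta_\star)}{4r^2}&\le2\ip{M^{2q+1}}{\Delta_\star}+\ip{M^{2q}}{\Delta_\star^2}\\
&=\ip{M^{2q}}{(X_\star-C)^2}-\phi_t^p\ \le\ \phi_t^{2q}(\phi_\star^2-\phi_t^2).
\end{align*}

The matrix $\Delta'=\Delta_t/(2r)$ lies in the intersection $K$ of $(\X-X_t)/(2r)$ with the unit ball. This set contains $0$, and $\delta_k(K)\le\delta_k(\X)$. We decompose
\begin{align*}
2\ip{M^{2q+1}}{\Delta_t}=\ip{Y_+-Y_-}{\Delta'}=\frac{L(\Delta_t)}{4r^2}
&+\big[\ip{Y_+-\hat Y_+}{\Delta'}-\ip{\hat Y_+}{\Delta'^2}\big]\\
&+\big[\ip{\hat Y_--Y_-}{\Delta'}-\ip{\hat Y_-}{\Delta'^2}\big].
\end{align*}
By \eqref{eq-oracle2} and homogeneity, the two brackets have total expectation at most $c(\delta_k+\eta)\tr(Y_++Y_-)$. Moreover,
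\[
\tr(Y_++Y_-)\le4r^2\tr M^{2q}\le4r^2d^{2/p}\phi_t^{2q}\le c\,\phi_t^{2q+2}.
\]
Since $L(\Delta_t)\le L(\Delta_\star)$, we conclude that
\[
2\phi_t^{-2q}\,\E\ip{M^{2q+1}}{\Delta_t}\le\phi_\star^2-\phi_t^2+c(\delta_k+\eta)\phi_t^2 .
\]

Combine the two cases in \eqref{eq-rel-step} and use $p\gamma\le4\eta$. With $\rho=c(\delta_k+\eta)$, this gives
\[
\E\phi_{t+1}^2\le\big(1-\gamma(1-\rho)\big)\E\phi_t^2+\gamma\phi_\star^2 .
\]
Choose $c_2$ so that $\rho\le1/2$. Then $\E\phi_{T+1}^2\le\phi_\star^2/(1-\rho)+e^{-\gamma T/2}\phi_1^2$. Take square roots and use $f(X_{T+1})\le\phi_{T+1}$ and $\phi_1\le2f(X_1)$.

For the last claim, take $\ell=O(k\eta^{-2}\log(2k/\eta))$ and $T=\lceil4\gamma^{-1}\log(2f(X_1)/(\eta f_\star))\rceil$.
\end{proof}

\begin{theorem}\label{thm-rel-lower}
Let $\X$ be closed and convex, and let $0\le\delta<\delta_{2N+2}(\X)$. For every randomized method that makes at most $N$ products, there is a matrix $C$ on which the output satisfies
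\[
\E f(\hat X)>0\qquad\text{and}\qquad \E f(\hat X)\ge\frac{f_\star}{1-\delta}.
\]
\end{theorem}
\begin{proof}
Take $C_0,\mu,V$ as in \eqref{def-rel} with $k=2N+2$. Let $C=C_0+\mu V(2P-I)V^T$, with $P$ as in Lemma \ref{lem-hidden}. Then $f_\star\le(1-\delta)\mu$ for every $P$.

Fix a deterministic method and condition on its transcript. The subspace $\mathcal W$ is a plane, on which $2P-I$ acts as the reflection $J=2uu^T-I$. The matrices $J$ and $-J$ have the same law. The compression $A$ of $V^T(\hat X-C_0)V$ to $\mathcal W$ is fixed, so
\[
\E f(\hat X)\ge\tfrac12\,\E\big[\|A-\mu J\|+\|A+\mu J\|\big]\ge\mu .
\]
Averaging over the randomness of the method gives the claim for some $P$.
\end{proof}

\section{Grid search}
Algorithm \ref{algo-main} takes the inputs $(R,\ell,q)$. We remove them by running parallel sessions. The objective cannot be evaluated exactly, so the final comparison must also be paid for in products.

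\begin{algorithm}[H]
\caption{Grid search}\label{algo-grid}
\begin{algorithmic}
\Require budget $N$, starting point $X_1\in\X$
\State List the $J=O(\log^3N)$ triples $(R',\ell,q)$ of powers of two with $1/N\le R'\le2N$ and $1\le\ell,q\le N$.
\State Put $n=\lfloor N/(2J)\rfloor$.
\For{each triple}
\State Run Algorithm \ref{algo-main} for $\lfloor n/(3\ell q)\rfloor$ iterations, taking $S_t=X_t$ if $\hat Y_t=0$. Call its output $X$.
\State Draw a standard Gaussian vector $g$ and put $A=C+X$.
\State Let $\hat\lambda$ be the largest Rayleigh quotient of $A$ on the span of $g,Ag,\dots,A^{n-1}g$.
\EndFor
\State Output the candidate $X$ with the smallest value of $\hat\lambda+h(X)$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor-grid}
Assume that $\|C+X\|\le R$ on $\X$, with $1/N\le R\le N$ and $N\ge2$. Algorithm \ref{algo-grid} makes at most $N$ products. Its expected error is at most $\omega_k(\X)+\epsilon$, simultaneously for all $k\ge1$ and $0<\epsilon\le D$ such that
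\[
N\ge c\,kRD^4\epsilon^{-5}\log^2(d)\log^4(N).
\]
\end{corollary}
\begin{proof}
Each session uses at most $2n$ products. One session has $R\le R'\le2R$, with $\ell$ and $q$ within a factor two of suitable constant multiples of $k(D/\epsilon)^2\log N$ and $(R/\epsilon)\log d$. By the assumption on $N$, it runs for at least a large constant times $(D/\epsilon)^2\log d$ iterations. Theorem \ref{thm-upper} bounds its expected error by $\omega_k+\epsilon/2$.

For each candidate, the Krylov space contains $(A+RI)^{n-1}g$. Applying (F4) to $A+RI$ with $j=2n-2$ gives
\[
0\le\lmax(A)-\hat\lambda\le\frac{4R}{n}\log\frac1\xi ,
\]
and the error is zero if $A+RI=0$. By the tail bound on $\xi$ and a union bound, the largest of the $J$ evaluation errors has expectation at most $cR\log(dJ)/n\le\epsilon/2$. The selection loses at most this amount.
\end{proof}

\section{Examples}\label{sec-examples}
The widths can often be estimated in a few lines.

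\subsection{Dimension and Frobenius diameter}
If $\X$ has affine dimension $m$, then $\omega_k=0$ as soon as $k(k+1)/2>m$. Indeed, an interval of positive length has full dimension in $S^k$. At fixed $D/\epsilon$ and $R/\epsilon$, Theorem \ref{thm-upper} thus needs $\tilde O(\sqrt m)$ products, where cutting plane methods use $\tilde O(m)$ eigenvectors.

The endpoints of the interval in \eqref{def-width} are at Frobenius distance $\omega\sqrt k$. Hence $\omega_k\le D_F/\sqrt k$. Both classical parameters are therefore upper estimates of the block widths.

\subsection{The hypercube}
Let $\X=\{X\in S^d:|X_{ij}|\le\rho\}$, which is the feasible set in the experiments of \cite{LdA}. Here $D=D_F=2\rho d$. We claim that
\[
\frac{\rho d}{c\sqrt k}\le\omega_k(\X)\le\frac{2\rho d}{\sqrt k}\qquad\text{for } k\le d/2 .
\]
By Kashin's theorem \cite{Kashin}, there are an absolute constant $a>0$ and an isometry $V$ with $\|Vx\|_{\ell_1}\ge a\sqrt d\,\|x\|$ for all $x\in\R^k$. Let $v_j$ be the rows of $V$ and $z_i$ those of $Z\in S^k$. Kashin's inequality, the triangle inequality, and Kashin's inequality again give
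\[
\sum_{i,j}|(VZV^T)_{ij}|\ge a\sqrt d\sum_j\|Zv_j\|\ge a\sqrt d\,\Big(\sum_i\|Vz_i\|_{\ell_1}^2\Big)^{1/2}\ge a^2d\,\|Z\|_2\ge\frac{a^2d}{\sqrt k}\|Z\|_1 .
\]
The left side, multiplied by $\rho$, is the support function of $V^T\X V$. So this set contains the spectral ball of radius $a^2\rho d/\sqrt k$, which proves the claim.

Now take $k=6N+2\le d/2$ in Theorem \ref{thm-lower}, with $N\ge1$. If a linear term is allowed and $R\ge cD\sqrt N$, every method with $N$ products has worst-case error of order at least $D_F/\sqrt N$. In this regime the Frobenius diameter is the true obstacle.

\subsection{Bounded row sums}
Suppose that $\sum_j|X_{ij}|\le1$ for all $i$ and all $X\in\X$. Examples are the symmetric stochastic matrices and the Laplacians of graphs with weighted degrees at most $1/2$. Such sets can have dimension of order $d^2$ and Frobenius diameter of order $\sqrt d$. Nevertheless,
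\[
\omega_k(\X)\le c\sqrt{\log (d)/k}.
\]
To see this, let $V$ attain $\omega_k$, with rows $v_i$. Let $G\in S^k$ be a Gaussian orthogonal ensemble matrix with off-diagonal variance one. Then
\[
\E\max_{X\in\X}\ip{X}{VGV^T}\ge\omega_k\,\E\tr G_+\ge\omega_kk^{3/2}/c .
\]
On the other hand, let $\xi$ be the largest of the ratios $|v_i^TGv_j|/(\|v_i\|\|v_j\|)$ over nonzero rows, so that $\E\xi\le c\sqrt{\log d}$. For every $X\in\X$,
\[
\ip{X}{VGV^T}\le\xi\sum_{i,j}|X_{ij}|\,\|v_i\|\|v_j\|\le\xi\sum_i\|v_i\|^2=\xi k .
\]
Comparing the two bounds proves the claim. At fixed $\epsilon$ and $R$, Algorithm \ref{algo-main} therefore needs only $\operatorname{polylog}d$ products on every such set.

Finally, consider the unit ball of block-diagonal matrices with blocks of size $b$. Its row sums are at most $\sqrt b$, so $\omega_k\le c\sqrt{b\log (d)/k}$. A single block shows that $\omega_k=2$ for $k\le b$. At fixed accuracy below $2$ and fixed large $R$, the minimax cost is thus of order $b$, up to logarithms, whatever the number of blocks.

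\end{document}
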